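# Moving Window Rule for Signals in Gaussian Noise: When Does the Besicovitch Condition Hold?

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous étudions la condition de Besicovitch pour un signal aléatoire auquel s'ajoute un bruit gaussien indépendant, de support plein dans un espace de Banach séparable. Elle est satisfaite, quelle que soit la norme, si le signal appartient à une réunion dénombrable de translatés de l'espace de Cameron–Martin. Pour la détection dans le cas absolument continu, nous donnons un critère nécessaire et suffisant.

**Mots-clés.** Fenêtre mobile; condition de Besicovitch; mesure gaussienne; log-concavité; champ aléatoire.

**Abstract.** Consistency theorems for the functional moving window rule assume the Besicovitch condition. We ask when it holds for a random signal plus an independent Gaussian noise of full support in a separable Banach space. We prove that it holds, whatever the norm, if the signal lies in countably many translates of the Cameron–Martin space. This covers all pairs of Gaussian classes with a common nondegenerate covariance, including singular pairs. For detection against pure noise in the absolutely continuous case, we give a necessary and sufficient condition, which yields a sharp spectral threshold for a class of Gaussian signals and noises. In Brownian noise with the uniform norm, the rule asymptotically never detects a fractional Brownian signal of Hurst index in $(3/4,1)$, although the two class laws are equivalent. The statements on the rule assume polynomial mixing and a covering condition on the bandwidth.

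**Keywords.** Moving window rule; Besicovitch condition; Gaussian measure; log-concavity; mixing random field.

## 1 Introduction

In dynamic imaging, the curve recorded at a pixel is commonly modelled as a signal, which carries the class, plus a Gaussian noise. With such images as a motivation, Younso (n.d.) extends the consistency results of Abraham et al. (2006) for the moving window rule to mixing random fields. Both works assume the Besicovitch condition: averages of the regression function over small balls must converge to that function. We ask when the signal-plus-noise model satisfies it.

General differentiation theorems do not answer this. Tišer (1988) requires a Hilbert norm and very rapidly decreasing covariance eigenvalues. Preiss (1981) and Preiss et al. (2021) construct Gaussian measures for which the density theorem fails, and Cérou and Guyader (2006) draw statistical consequences from such failures. The closest positive result that we know is due to Baíllo et al. (2011). They verify the condition for Gaussian classes in $C[0,1]$ with triangular covariances and smooth means, by showing that the regression function is continuous. In general it need not be continuous, and the classes may even be mutually singular. Singular classes can be separated by linear rules (Delaigle and Hall, 2012; Berrendero et al., 2018), but this does not tell us what a window does.

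We prove the condition for every separable Banach norm, every Gaussian noise of full support, and every signal law carried by countably many translates of the Cameron–Martin space. We also show how it fails for slightly rougher signals. Both results come from the law of a random neighbour of a noise curve. Györfi et al. (2026) obtain consistency of nearest neighbour estimates by assuming integrability bounds on the density of the analogous law. We show instead that its finite-dimensional marginals are more log-concave than the Gaussian law, so that a window can err in one direction only. A related bias towards the less dispersed class is known in high dimension (Hall et al., 2005).

## 2 Moving window rule for signals in Gaussian noise

Let $(\mathcal E,\|\cdot\|)$ be an infinite-dimensional separable Banach space, with closed balls $B_{x,b}$. Let $\{(X_{\mathbf i},Y_{\mathbf i})\}_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field with values in $\mathcal E\times\{0,1\}$. It is observed on $\mathcal I_{\mathbf n}=\prod_{k\le N}\{1,\dots,n_k\}$, which has $\hat{\mathbf n}$ sites, and $\mathbf n\to\infty$ means $\min_k n_k\to\infty$. For a bandwidth $b=b(\mathbf n)$, put

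$$T_y(x)=\sum_{\mathbf i\in\mathcal I_{\mathbf n}}\mathbb I_{\{Y_{\mathbf i}=y,\ X_{\mathbf i}\in B_{x,b}\}},\qquad g_{\mathbf n}(x)=\mathbb I_{\{T_1(x)>T_0(x)\}}.\tag{1}$$

Let $(X,Y)$ be a copy of $(X_{\mathbf 0},Y_{\mathbf 0})$ independent of the data $D_{\mathbf n}$. Write $\mu$ for the law of $X$, $L^*$ for the Bayes risk, and $L_{\mathbf n}=\mathbb P(g_{\mathbf n}(X)\ne Y\mid D_{\mathbf n})$. The rule is consistent if $\mathbb EL_{\mathbf n}\to L^*$. With $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $\eta_b(x)=\mathbb P(Y=1\mid X\in B_{x,b})$, the Besicovitch condition is

$$\eta_b\longrightarrow\eta\quad\text{in $\mu$-probability as }b\to0.\tag{2}$$

Let $Z$ have a centred Gaussian law $\gamma$ with support $\mathcal E$ and Cameron–Martin space $(H,|\cdot|)$. Write $\gamma_m$ for the law of $m+Z$. A *coordinate system* is a sequence $\ell_k\in\mathcal E^*$ such that the vectors $e_k=\mathbb E[\ell_k(Z)Z]$ form an orthonormal basis of $H$. The $\ell_k(Z)$ are then independent standard normal variables, and $Z=\sum_k\ell_k(Z)e_k$ almost surely. We set

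$$H_k=\operatorname{span}(e_1,\dots,e_k),\qquad P_kx=\sum_{j\le k}\ell_j(x)e_j,\qquad Q_kx=x-P_kx.$$

For a probability measure $\pi$ on $\mathcal E$, let $f$ be the $\gamma$-density of the absolutely continuous part of $\pi*\gamma$. Define

$$R_b(x)=\frac{(\pi*\gamma)(B_{x,b})}{\gamma(B_{x,b})},\qquad F_b(m)=\int\frac{\gamma_m(B_{x,b})}{\gamma(B_{x,b})}\,\gamma(dx).$$

Thus $R_b$ is the likelihood ratio seen through a window, and $\int R_b\,d\gamma=\int F_b\,d\pi$.

## 3 Hypotheses and results

**Assumption A** $X=S+Z$, where $Z$ has law $\gamma$ and is independent of $(S,Y)$.

**Assumption B** $\alpha(t)\le Ct^{-\theta}$ for some $\theta>N$. Here $\alpha(t)$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over events determined by two sets of sites, of any size, at distance at least $t$.

**Assumption C** There are increasing totally bounded Borel sets $\mathcal E_k$ with $\mu(\bigcup_k\mathcal E_k)=1$ such that $b\to0$ and $\mathcal N_k(b/2)/\hat{\mathbf n}\to0$ for every $k$. Here $\mathcal N_k(\epsilon)$ is the $\epsilon$-covering number of $\mathcal E_k$.

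Assumption A concerns one site only, so the noise may be spatially correlated. Assumption C is the bandwidth condition of Younso (n.d.). It holds whenever $b$ tends to zero slowly enough.

**Theorem 1 (Consistency in every norm)** Suppose that Assumption A holds and that $S\in\bigcup_j(m_j+H)$ almost surely, for some countable family $m_j\in\mathcal E$. Then (2) holds. If Assumptions B and C also hold, then $\mathbb EL_{\mathbf n}\to L^*$.

In particular, $S=m_Y$ is allowed for arbitrary $m_0,m_1\in\mathcal E$. Theorem 1 rests on the following one-sided differentiation theorem.

**Theorem 2 (A window does not overstate a signal)** Let $\pi$ be any probability measure on $\mathcal E$, and let $b\to0$.

(a) $(R_b-f)_+\to0$ in $\gamma$-probability.

(b) If $\pi*\gamma\ll\gamma$, then $\int|R_b-f|\,d\gamma=1-\int F_b\,d\pi+o(1)$.

(c) $0<F_b\le1$ on $\mathcal E$, and $F_b(h)\to1$ for every $h\in H$.

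The *detection model* is the case of Assumption A in which $\mathbb P(Y=1)=q\in(0,1)$, $S=0$ when $Y=0$, and $S$ has law $\pi$ given $Y=1$.

**Theorem 3 (Criterion for detection)** In the detection model with $\pi*\gamma\ll\gamma$, the following are equivalent:

(i) $\int F_b\,d\pi\to1$;

(ii) condition (2) holds for one, or equivalently every, $q$;

(iii) the rule is consistent for every $q$ and for all fields and bandwidths satisfying Assumptions B and C.

If instead $\int F_b\,d\pi\to0$, then $\mathbb EL_{\mathbf n}\to q$ under Assumptions B and C.

We evaluate this criterion under a further hypothesis.

**Assumption D** There are $\tau,C_0>0$ and a coordinate system such that, for $b\le1$, $k\ge1$ and $x\in\mathcal E$,

$$-\log\gamma(B_{0,b})\le C_0b^{-1/\tau},\qquad |P_kx|\le C_0k^{\tau+1/2}\|x\|.$$

**Theorem 4 (Sharp threshold)** Under Assumption D, let $\pi$ be the law of $\sum_k\sqrt{\epsilon_k}\,\xi_ke_k$. Here the $\xi_k$ are independent standard normal variables, and $(\epsilon_k)$ is nonnegative and nonincreasing with $\sum_k\epsilon_k^2<\infty$. In the detection model, statements (i)–(iii) hold if and only if

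$$k\epsilon_k\longrightarrow0.$$

If $k\epsilon_k\to\infty$, then $\mathbb EL_{\mathbf n}\to q$ under Assumptions B and C.

**Corollary (Brownian noise)** Let $Z$ be Brownian motion on $[0,1]$. Let $\mathcal E$ be $L^p[0,1]$, $2\le p<\infty$, or the continuous functions vanishing at $0$ with the uniform norm. Suppose that Assumptions A–C hold.

(a) If almost surely $S$ is absolutely continuous, $S(0)=0$ and $S'\in L^2$, then the rule is consistent.

(b) In the detection model, if $\pi$ is the law of a fractional Brownian motion with Hurst index $a\in(3/4,1)$, then $\mathbb EL_{\mathbf n}\to q$.

So Lipschitz signals starting at $0$ are always classified optimally, and no Hölder exponent below $1$ gives this guarantee. In (b) with $q=0.99$, the error tends to $0.99$ while $L^*\le0.01$.

## 4 Proofs

### 4.1 Preliminaries

We use the Prékopa–Leindler inequality, the finite-dimensional Gaussian Poincaré inequality, and the following facts. The first four are in Bogachev (1998).

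1. Gaussian measures are log-concave. If $m\notin H$, then $\gamma_m\perp\gamma$. If $h\in H$, then $d\gamma_h/d\gamma=e^{\hat h-|h|^2/2}$, where $\hat h=\sum_k\langle h,e_k\rangle\ell_k$.
2. A Borel set invariant under translation by a dense subset of $H$ has $\gamma$-measure $0$ or $1$.
3. (Anderson) Increasing the covariance of a centred Gaussian measure does not increase the measure of a symmetric convex Borel set.
4. (Borell) For closed $A$, $\gamma(A+\{h:|h|\le r\})\ge\Phi(\Phi^{-1}(\gamma(A))+r)$, where $\Phi$ is the normal distribution function.
5. (Hargé, 2004) Let $G$ be standard Gaussian in $\mathbb R^d$. If $V$ has an even log-concave density with respect to the law of $G$, then $\mathbb Eg(V)\le\mathbb Eg(G)$ for every convex $g$.
6. (Strassen, 1965) If integrable vectors satisfy this inequality for every convex $g$, they can be coupled so that $\mathbb E[G\mid V]=V$.

Put $p(x)=\gamma(B_{x,b})>0$ and $\varphi=\varphi_b=-\log p$. The function $\varphi$ is even and convex. It is bounded by $\varphi_{b/2}(x)$ on $B_{x,b/2}$, hence continuous. Let $c_k$ be the norm of $P_k:\mathcal E\to H$.

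Given $Z=x$, draw a neighbour $Z'$ from $\gamma(\,\cdot\mid B_{x,b})$, and write $\mathbb E_x$ for expectation under this law. The unconditional law of $Z'$ is symmetric. By fact 1, for $x\in\mathcal E$ and $h\in H$,

$$p(x+h)=p(x)\,e^{-|h|^2/2}\,\mathbb E_xe^{-\hat h(Z')}.\tag{3}$$

Since $F_b(m)=\mathbb E[p(Z-m)/p(Z)]$, this gives

$$F_b(h)=e^{-|h|^2/2}\,\mathbb Ee^{\hat h(Z')}=e^{-|h|^2/2}\,\mathbb E\cosh\hat h(Z').\tag{4}$$

**Lemma 1** The function $F_b$ is even and log-concave, and $0<F_b\le1$. For every coordinate system, every $d$ and every convex $g$ on $H_d$,

$$\mathbb Eg(P_dZ')\le\mathbb Eg(P_dZ).\tag{5}$$

*Proof.* Let $\Psi\ge0$ be Borel and log-concave on $\mathcal E\times\mathbb R^r$. We claim that $U(t)=\mathbb E[\Psi(Z,t)/p(Z)]$ is log-concave, with values in $[0,\infty]$.

By (3), the conditional expectation of $\Psi(Z,t)/p(Z)$ given $Q_kZ=z$ is

$$\frac{(2\pi)^{-k/2}}{p(z)}\int_{H_k}\frac{\Psi(z+u,t)}{\mathbb E_ze^{-\hat u(Z')}}\,du .$$

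A Laplace transform is log-convex, so the integrand is log-concave in $(u,t)$. By Prékopa–Leindler, the integral is log-concave in $t$. For each $t$, this conditional expectation converges almost surely to $U(t)$ as $k\to\infty$. This follows from reverse martingale convergence and Kolmogorov's zero–one law, with truncation if $U(t)=\infty$. The log-concavity inequality involves only three values of $t$, so it passes to the limit. This proves the claim.

Take $\Psi(x,t)=p(x-m-tm')$. Then $F_b$ is log-concave on every line. It is positive and even, so $F_b\le F_b(0)=1$.

Next take $\Psi(x,u)=\mathbb P(Q_dZ\in B_{x-u,b})$ for $u\in H_d$. By Fubini's theorem, $U$ is then the density of $P_dZ'$ with respect to the law of $P_dZ$. It is even and log-concave. Its maximum $U(0)$ is finite, since otherwise $U(u/2)=\infty$ whenever $U(u)>0$, contradicting integrability. Fact 5 gives (5). ∎

From now on $J_b=-\log F_b$. This function is nonnegative, even and convex.

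### 4.2 Proof of Theorem 2

Choose a coordinate system that separates the points of $\mathcal E$, by orthonormalizing a separating sequence of functionals. It generates the Borel $\sigma$-field.

*Step 1: proof of (c).* By (4), $J_b(h)\le|h|^2/2$. For $h\in H_k$ we have $\hat h(Z')\ge\hat h(Z)-c_kb|h|$, so (4) also gives $J_b(h)\le c_kb|h|$. By convexity, for every $h\in H$,

$$J_b(h)\le\tfrac12J_b(2P_kh)+\tfrac12J_b(2Q_kh)\le c_kb|h|+|Q_kh|^2 .$$

Let $b\to0$ and then $k\to\infty$.

*Step 2: the case $\pi*\gamma\ll\gamma$.* Let $S$ have law $\pi$ and be independent of $Z$. Absolute continuity gives $P_d(S+Z)\to S+Z$, hence $P_dS\to S$, almost surely. The likelihood ratio of the first $d$ coordinates,

$$f_d(x)=\mathbb E\exp\big(\langle P_dS,P_dx\rangle-|P_dS|^2/2\big),$$

is a finite convex function of $P_dx$. By martingale convergence, $f_d\to f$ in $L^1(\gamma)$.

Fix $k\le d$ and a bounded $\Lambda$-Lipschitz function $\psi$ on $H_k$. By (5) and fact 6, couple $V=P_dZ'$ with a standard Gaussian $G\in H_d$ so that $\mathbb E[G\mid V]=V$. Since $|P_k(Z'-Z)|\le c_kb$,

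$$\mathbb E|P_k(G-V)|^2=k-\mathbb E|P_kZ'|^2\le2\sqrt k\,c_kb .$$

Jensen's inequality gives $f_d(V)\le\mathbb E[f_d(G)\mid V]$. Therefore

$$\mathbb E\big(f_d(Z')-\psi(P_kZ')\big)_+\le\|f_d-\psi\circ P_k\|_{L^1(\gamma)}+\Lambda(2\sqrt k\,c_kb)^{1/2}.$$

Replacing $\psi(P_kZ')$ by $\psi(P_kZ)$ costs at most $\Lambda c_kb$. By (3) and the continuity and boundedness of $p$,

$$\mathbb E_xf_d(Z')=\frac{\mathbb Ep(x-P_dS)}{p(x)}\longrightarrow R_b(x)\qquad(d\to\infty).$$

Condition on $Z$, and apply Jensen's inequality and Fatou's lemma. We obtain

$$\int(R_b-f)_+\,d\gamma\le2\|f-\psi\circ P_k\|_{L^1(\gamma)}+\Lambda(2\sqrt k\,c_kb)^{1/2}+\Lambda c_kb .$$

The functions $\psi\circ P_k$ are dense in $L^1(\gamma)$, so

$$\int(R_b-f)_+\,d\gamma\longrightarrow0.\tag{6}$$

This proves (a) in the present case. Part (b) follows from $|R_b-f|=2(R_b-f)_++f-R_b$.

*Step 3: the case $\pi*\gamma\perp\gamma$.* If $P_kz=0$ and $u\in H_k$, then (3) gives

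$$\big|\log p(z+u)-\log p(z)+|u|^2/2\big|\le c_kb|u|.$$

Fix $m\in\mathcal E$. Put $v=P_km$ and $r(z)=p(z-Q_km)/p(z)$. Then $p(z+u-m)/p(z+u)$ lies between the two numbers

$$r(z)\exp\big(\langle u,v\rangle-|v|^2/2\pm c_kb(|u|+|u-v|)\big).$$

Let $A=\{x:P_kx\in A_0\}$ be a Borel cylinder. Put $W=v+P_kZ$ and $M=|W|+|W-v|$. Integrate the upper bound over $A$ and the lower bound over $\mathcal E$. As $P_kZ$ and $Q_kZ$ are independent,

$$\int_A\frac{p(x-m)}{p(x)}\gamma(dx)\le\mathbb Er(Q_kZ)\;\mathbb E\big[\mathbb I_{A_0}(W)e^{c_kbM}\big],\qquad \mathbb Er(Q_kZ)\;\mathbb Ee^{-c_kbM}\le F_b(m)\le1 .$$

Hence the integral over $A$ has upper limit at most $\gamma_m(A)$ as $b\to0$. It is also bounded by $1$, so integration in $m$ gives

$$\limsup_{b\to0}\int_AR_b\,d\gamma\le(\pi*\gamma)(A).$$

By singularity, there are cylinders for which both $\gamma(A^c)$ and $(\pi*\gamma)(A)$ are arbitrarily small. Markov's inequality shows that $R_b\to0$ in $\gamma$-probability.

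*Step 4: the general case.* Take a Borel set $A$ with $\gamma(A)=1$ that is null for the singular part of $\pi*\gamma$. Replace it by the intersection of its translates by all finite rational combinations of the $e_k$. It keeps both properties, and by fact 2, $\gamma_m(A)\in\{0,1\}$ for every $m$.

Split $\pi=\pi'+\pi''$ according as this value is $1$ or $0$. Then $\pi'*\gamma$ is the absolutely continuous part of $\pi*\gamma$, and $\pi''*\gamma$ is the singular part. Steps 2 and 3 apply to finite measures by homogeneity. Adding their conclusions proves (a). ∎

### 4.3 Proofs of Theorems 1 and 3

The dependence between sites is handled by known arguments. Put $\hat\eta_{\mathbf n}=T_1/(T_0+T_1)$, with $0/0=0$.

**Lemma 2** Under Assumptions B and C, $\hat\eta_{\mathbf n}-\eta_b\to0$ in $\mathbb P\otimes\mu$-probability.

*Proof.* Fix $x$ and $y$. Let $\rho$ be the correlation between the summands of $T_y(x)$ at two sites at distance $t>0$, assuming that they are nonconstant. Then $|\rho|\le2\pi\alpha(t)$, by the following argument of Bradley (1993).

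Take $M$ translates of the pair of sites. Form the centred sum over the first sites and the centred sum over the second sites. For widely separated translates, the indicators that these sums are positive have covariance at most $\alpha(t)$ in absolute value. As the separation tends to infinity, the $M$ pairs become independent. Letting $M\to\infty$ next, the central limit theorem gives $|\arcsin\rho|/(2\pi)\le\alpha(t)$.

As $\theta>N$, it follows that $\operatorname{Var}T_y(x)\le C'\hat{\mathbf n}\mu(B_{x,b})$. A covering by balls of radius $b/2$ gives

$$\int_{\mathcal E_k}\frac{\mu(dx)}{\mu(B_{x,b})}\le\mathcal N_k(b/2),$$

as in Abraham et al. (2006). So $\hat{\mathbf n}\mu(B_{x,b})\to\infty$ in $\mu$-probability. Now apply Chebyshev's inequality to $T_y(x)/(\hat{\mathbf n}\mu(B_{x,b}))$ for $y=0,1$. ∎

With $g^*=\mathbb I_{\{\eta>1/2\}}$, we have

$$L_{\mathbf n}-L^*=\int|2\eta-1|\,\mathbb I_{\{g_{\mathbf n}\ne g^*\}}\,d\mu\le2\int|\hat\eta_{\mathbf n}-\eta|\,d\mu.\tag{7}$$

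Thus (2) implies consistency under Assumptions B and C.

*Proof of Theorem 1.* We may assume that the sets $m_j+H$ are disjoint, so the $\gamma_{m_j}$ are mutually singular. The measure

$$\mu_{y,j}=\mathbb P(X\in\cdot\,,\ Y=y,\ S\in m_j+H)$$

has a density $f_{y,j}$ with respect to $\gamma_{m_j}$, while $\sum_{i\ne j}\mu_{y,i}\perp\gamma_{m_j}$. Translate by $-m_j$. Apply Theorem 2(b,c) to the first measure and Theorem 2(a) to the second. This gives

$$\frac{\mathbb P(X\in B_{x,b},\,Y=y)}{\gamma_{m_j}(B_{x,b})}\longrightarrow f_{y,j}(x)\quad\text{in $\gamma_{m_j}$-probability}.$$

Almost everywhere for $\mu_j=\mu_{0,j}+\mu_{1,j}$, we have $f_{0,j}+f_{1,j}>0$ and $\eta=f_{1,j}/(f_{0,j}+f_{1,j})$. Hence $\eta_b\to\eta$ in $\mu_j$-measure. Summing over $j$ proves (2). ∎

*Proof of Theorem 3.* Here $\mu$ is equivalent to $\gamma$, and

$$\eta=\frac{qf}{qf+1-q},\qquad\eta_b=\frac{qR_b}{qR_b+1-q}.$$

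So (2) means that $R_b\to f$ in $\gamma$-probability. By (6) and $(f-R_b)_+\le f$, this is equivalent to convergence in $L^1(\gamma)$. By Theorem 2(b), it is equivalent to (i). We have seen that (ii) implies (iii).

Suppose that (ii) fails. By Theorem 2(a), there are $\delta>0$, $M<\infty$ and $b_j\to0$ with $\gamma(R_{b_j}+3\delta\le f\le M)\ge\delta$. Consider the finitely many positive multiples of $\delta$ below $M$. After passing to a subsequence, one of them, $t$, satisfies

$$\inf_j\gamma\big(R_{b_j}\le t-\delta,\ f\ge t+\delta\big)>0 .$$

Take $q=1/(1+t)$ and independent observations. Let the bandwidth run through $(b_j)$ slowly enough for Assumption C. On the displayed sets, $\eta_{b_j}\le\frac12-\delta'$ and $\eta\ge\frac12+\delta'$ for a fixed $\delta'>0$. Lemma 2 and the equality in (7) show that (iii) fails.

Finally, if $\int F_b\,d\pi\to0$, then $R_b\to0$ in $L^1(\gamma)$. By Lemma 2, $g_{\mathbf n}(X)\to0$ in probability, so $\mathbb EL_{\mathbf n}\to q$. ∎

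### 4.4 Proof of Theorem 4

We use the coordinates of Assumption D. Fix $\kappa>0$ with $C_0^2\kappa^{2\tau}\le1/4$, and put $K=\lfloor\kappa b^{-1/\tau}\rfloor$. Throughout, $b$ is small and constants do not depend on $b$. We first recall a standard estimate for randomly centred balls (see Dereich and Lifshits, 2005):

$$\mathbb E\varphi(Z)\le\mathbb E\varphi(2Z)\le C_1K.\tag{8}$$

The first inequality holds because $\varphi$ is even and convex. For the second, let $\zeta=\inf\{|h|:\|Z-h\|\le b/4\}$. Fact 4 and $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$ give $\mathbb E\zeta^2\le2+4\varphi_{b/4}(0)$. If $\|Z-h\|\le b/4$, then $B_{2Z,b}$ contains $B_{2h,b/2}$. By (3) and symmetry, the latter ball has measure at least $e^{-2|h|^2}\gamma(B_{0,b/2})$. Thus $\varphi(2Z)\le2\zeta^2+\varphi_{b/2}(0)$, and (8) follows.

The next lemma says that the neighbour loses a fixed proportion of the variance in the first $K$ coordinates.

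**Lemma 3** There is $\delta>0$ such that $\mathbb E|P_KZ'|^2\le(1-2\delta)K$ for all small $b$.

*Proof.* Define a positive self-adjoint operator on $H$ by $\langle\Gamma_xh,h\rangle=\operatorname{Var}_x\hat h(Z')$. By (3), $\varphi$ is smooth along each $H_d$. Its derivative in the direction $e_k$ is $a_k(x)=\mathbb E_x\ell_k(Z')$, and its Hessian along $H$ is $I-\Gamma_x$. Convexity gives $0\le\Gamma_x\le I$.

The function $a_k$ is odd and differs from $\ell_k$ by a bounded function. Apply the Poincaré inequality conditionally on $Q_dZ$, and let $d\to\infty$ using reverse martingale convergence. This gives $\mathbb Ea_k(Z)^2\le\mathbb E|(I-\Gamma_Z)e_k|^2$. Adding the conditional variance,

$$\mathbb E\ell_k(Z')^2\le1-\mathbb E\langle\Gamma_Z(I-\Gamma_Z)e_k,e_k\rangle.\tag{9}$$

Fix $\lambda\in(0,1/e)$, and let $\Pi_x$ be the spectral projection of $\Gamma_x$ on $[0,\lambda)$. Take orthonormal vectors $v_1,\dots,v_r$ in its range. Given $Z=x$, the vector $(\hat v_i(Z'))_{i\le r}$ has density at most $1/p(x)$ with respect to the standard Gaussian law. Its relative entropy is therefore at most $\varphi(x)$. Its coordinates have variance at most $\lambda$, so its differential entropy is at most $\frac r2\log(2\pi e\lambda)$. Hence its relative entropy is at least $\frac r2(\log(1/\lambda)-1)$, and

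$$\operatorname{rank}\Pi_x\le\frac{2\varphi(x)}{\log(1/\lambda)-1}.$$

Assumption D also gives

$$\sum_{k\le K}\langle\Gamma_xe_k,e_k\rangle\le\mathbb E_x|P_K(Z'-x)|^2\le C_0^2K^{2\tau+1}b^2\le K/4 .$$

Since $t(1-t)\ge\lambda(1-t-\mathbb I_{\{t<\lambda\}})$ on $[0,1]$, we deduce

$$\sum_{k\le K}\langle\Gamma_x(I-\Gamma_x)e_k,e_k\rangle\ge\lambda\Big(\frac{3K}4-\frac{2\varphi(x)}{\log(1/\lambda)-1}\Big).$$

By (8), for a small fixed $\lambda$ the $\gamma$-integral of the right side is at least $\lambda K/2$. Sum (9) over $k\le K$ and take $\delta=\lambda/4$. ∎

**Lemma 4** Let $S$ be a centred Gaussian element of $\mathcal E$ such that $\operatorname{Var}\ell(S)\ge\epsilon\sum_{k\le K}\ell(e_k)^2$ for all $\ell\in\mathcal E^*$. Then, uniformly in $S$ and $\epsilon\ge0$,

$$\mathbb EF_b(S)\le\exp\Big(-\frac\delta8\min\big(K\epsilon,\sqrt{K\epsilon}\big)\Big)+o(1)\qquad(b\to0).$$

*Proof.* The upper level sets of $F_b$ are symmetric and convex. By fact 3, $\mathbb EF_b(S)\le\mathbb EF_b(\sqrt\epsilon\,G)$, with $G$ standard Gaussian in $H_K$.

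Let $\Delta=I-\operatorname{Cov}(P_KZ')$ on $H_K$. By (5) and Lemma 3, $0\le\Delta\le I$ and $\operatorname{tr}\Delta\ge2\delta K$. Both $|G|^2$ and $\langle\Delta G,G\rangle$ have variance at most $2K$. So, with probability tending to one,

$$|G|^2\ge K/2\quad\text{and}\quad\langle\Delta G,G\rangle\ge\delta|G|^2.$$

Let $u\in H_K$ be a unit vector with $\langle\Delta u,u\rangle\ge\delta$. The function $s\mapsto\cosh(ts)-t^2s^2/2$ is convex, so (4) and (5) give

$$F_b(tu)\le1-\tfrac12\delta t^2e^{-t^2/2}\le e^{-\delta t^2/4}\qquad(0\le t\le1).$$

For $t\ge1$, log-concavity gives $F_b(tu)\le F_b(u)^t\le e^{-\delta t/4}$. Apply these bounds with $u=G/|G|$ and $t=\sqrt\epsilon\,|G|$. ∎

*Proof of Theorem 4.* The series $S=\sum_k\sqrt{\epsilon_k}\,\xi_ke_k$ converges in $\mathcal E$ by the contraction principle. By Kakutani's theorem, $\sum_k\epsilon_k^2<\infty$ implies $\pi*\gamma\ll\gamma$, so Theorem 3 applies.

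Use Lemma 4 with $\epsilon=\epsilon_K$, noting that $K$ takes every large integer value as $b\to0$. If $\limsup k\epsilon_k>0$, then (i) fails. If $k\epsilon_k\to\infty$, then $\int F_b\,d\pi\to0$.

Now suppose that $k\epsilon_k\to0$. By Jensen's inequality it suffices to prove $\mathbb EJ_b(S)\to0$. By convexity, we may treat $2Q_KS$ and $2P_KS$ separately. Take $S$ independent of $Z$.

*High frequencies.* Let $T=2Q_KS$. Jensen's inequality gives $J_b(m)\le\mathbb E\varphi(Z+m)-\mathbb E\varphi(Z)$. Adding a suitable independent centred Gaussian element to $Z+T$ produces the law of $sZ$, where $s=\sqrt{1+4\epsilon_K}\le2$. By convexity and (8),

$$\mathbb EJ_b(T)\le\mathbb E\varphi(sZ)-\mathbb E\varphi(Z)\le(s-1)\,\mathbb E\varphi(2Z)\le2C_1K\epsilon_K\longrightarrow0 .$$

*Low frequencies.* Let $T=2P_KS$ and $w(x)=\mathbb E_xP_K(Z'-x)$. For $h\in H_K$, formula (4) can be written

$$F_b(h)=\int\mathbb E_x\,e^{\langle h,P_K(Z'-x)\rangle}\,\gamma_h(dx).$$

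Jensen's inequality therefore gives $\mathbb EJ_b(T)\le-\mathbb E\langle T,w(Z+T)\rangle$.

In this expectation we may replace the first $T$ by $\mathbb E[T\mid Z+T]$. For $k\le K$, its $k$-th coordinate is $\frac{4\epsilon_k}{1+4\epsilon_k}\ell_k(Z+T)$, whose second moment is at most $16\epsilon_k^2$. Moreover, $|P_kw(x)|\le C_0k^{\tau+1/2}b$ for all $k$ and $x$, and $b\le(\kappa/K)^\tau$. The Cauchy–Schwarz inequality on each block $2^j\le k<2^{j+1}$ yields

$$\mathbb EJ_b(T)\le C_2\sum_{j\ge0:\ 2^j\le K}2^j\epsilon_{2^j}\Big(\frac{2^j}K\Big)^{\tau}.$$

This tends to $0$ because $2^j\epsilon_{2^j}\to0$. ∎

### 4.5 Proof of the Corollary

Here $H=\{h:h(0)=0,\ h'\in L^2\}$ and $|h|=\|h'\|_2$, so (a) follows from Theorem 1.

For (b), let $\omega_k=(k-\frac12)\pi$ and

$$e_k(t)=\frac{\sqrt2\sin\omega_kt}{\omega_k},\qquad\ell_k(x)=\sqrt2\,\omega_k\int_0^1x(t)\sin\omega_kt\,dt .$$

Then $|P_kx|\le\pi k\|x\|_2\le\pi k\|x\|$. Together with the classical bound $-\log\mathbb P(\|Z\|_\infty\le b)=O(b^{-2})$, this gives Assumption D with $\tau=1/2$.

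Cheridito (2001) proves that the sum of a Brownian motion and an independent fractional Brownian motion of index $a>3/4$ has a law equivalent to Wiener measure on $[0,1]$. So Theorem 3 applies, and it remains to show that $\mathbb EF_b(S)\to0$ for the fractional Brownian motion $S$.

Let $|\cdot|_S$ be the Cameron–Martin norm of $S$. Extend $u\in H_K$ to $\mathbb R$ as a trigonometric polynomial. Multiply it by a fixed smooth cutoff equal to $1$ on $[0,1]$ and supported in $(-2,2)$. The result $v$ satisfies $v(0)=0$, $\|v'\|_2\le C|u|$ and $\|v''\|_2\le CK|u|$. Write $\mathcal Fv$ for its Fourier transform. The spectral representation of fractional Brownian motion and Hölder's inequality give

$$|u|_S^2\le C\int_{\mathbb R}|\omega|^{2a+1}|\mathcal Fv(\omega)|^2d\omega\le C'\|v'\|_2^{3-2a}\|v''\|_2^{2a-1}\le C''K^{2a-1}|u|^2 .$$

Since $\operatorname{Var}\ell(S)=\sup_{u\ne0}\ell(u)^2/|u|_S^2$, Lemma 4 applies with $\epsilon=K^{1-2a}/C''$. As $a<1$, we have $K\epsilon\to\infty$, and so $\mathbb EF_b(S)\to0$. ∎

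## Bibliographie

[1] Abraham, C., Biau, G. and Cadre, B. (2006). On the kernel rule for function classification. *Ann. Inst. Statist. Math.*, 58, 619–633.

[2] Baíllo, A., Cuevas, A. and Cuesta-Albertos, J. A. (2011). Supervised classification for a family of Gaussian functional models. *Scand. J. Statist.*, 38, 480–498.

[3] Berrendero, J. R., Cuevas, A. and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *J. Amer. Statist. Assoc.*, 113, 1210–1218.

[4] Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society, Providence.

[5] Bradley, R. C. (1993). Equivalent mixing conditions for random fields. *Ann. Probab.*, 21, 1921–1926.

[6] Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM: PS*, 10, 340–355.

[7] Cheridito, P. (2001). Mixed fractional Brownian motion. *Bernoulli*, 7, 913–934.

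[8] Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *J. R. Stat. Soc. B*, 74, 267–286.

[9] Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.*, 33, 1397–1421.

[10] Györfi, L., Pestov, V. G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

[11] Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B*, 67, 427–444.

[12] Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 130, 415–440.

[13] Preiss, D. (1981). Gaussian measures and the density theorem. *Comment. Math. Univ. Carolin.*, 22, 181–193.

[14] Preiss, D., Riss, E. and Tišer, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc.*, 23, 2439–2466.

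[15] Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 423–439.

[16] Tišer, J. (1988). Differentiation theorem for Gaussian measures on Hilbert space. *Trans. Amer. Math. Soc.*, 308, 655–666.

[17] Younso, A. (n.d.). Kernel classification rule for functional random fields. Communication, Damascus University.
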